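# The Price of Precision: Optimal Cost of Bayesian Optimization and Level-Set Estimation with Selectable Noise

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine the minimax cost of Bayesian optimization (BO) over the unit ball of a reproducing kernel Hilbert space when the algorithm chooses, and pays for, the noise level of each evaluation. The result covers squared exponential, Matérn and general dot-product kernels, at fixed accuracy and in large dimension $d$. For every menu of noise levels and prices, the optimal cost is within a constant factor of
$$\int_1^d \bar c\big(d^K/m^{K-1}\big)\,dm .$$
Here $\bar c(\lambda)$ is the price of one function value of variance $1/\lambda$, and $K$ is an explicit integer determined by the kernel and the accuracy. The same bounds hold for level-set estimation (LSE), up to a factor of two in the accuracy. For $K\ge3$, restricting a menu to its best $q$ levels raises the cost by a factor $\Theta\big(d^{\frac{K-2}{q(K-1)}}\big)$ in the worst case, so mixing levels gives polynomial savings. These savings require some precise evaluations to come *before* noisier ones: an algorithm that only refines its precision does no better than the best single level.

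## 1 Introduction

Bayesian optimization (BO) and level-set estimation (LSE) use a kernel model to learn about a function from costly evaluations. BO looks for a near-maximizer, and LSE looks for the region where the function exceeds a threshold [1, 2, 3]. In many applications the quality of an evaluation is itself a decision, since a longer simulation or a better instrument gives less noise at a higher price.

Bogunovic, Scarlett, Krause and Cevher [1] studied this choice for BO and LSE together. They showed that their variance reduction algorithm, TruVaR, has a guarantee as good as the one for the best single noise level. In an experiment it did better than every single-level baseline, by starting with cheap noisy evaluations and ending with precise ones. This leaves three questions. What is the optimal cost for a given menu of noise levels? How much can mixing the levels save? In what order should they be used?

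We answer all three in the minimax setting, for standard kernels in high dimension.

### 1.1 Previous Work

For a fixed dimension and noise level, kernel optimization is well understood. There are upper bounds in terms of the information gain [3, 4], nearly matching lower bounds [5, 6], and nearly optimal design-based algorithms for LSE [7]. The upper bounds, including those of [1] for selectable noise, work by making a predictive variance small.

Paying for accuracy is a classical topic in information-based complexity [8], and it underlies multi-fidelity optimization [9]. De Montbrun and Gerchinovitz [10] give nearly matching cost bounds for certified optimization of Lipschitz functions. In [9, 10], cheap evaluations determine where expensive ones are worth making.

The closest high-dimensional results concern bandits with a few planted directions. Huang et al. [11] analyze zeroth-order power methods for low-rank matrices and orthogonally decomposable tensors, and they also treat structured polynomials without noise. Lattimore and Hao [12] treat rank-one quadratics. Rajaraman et al. [13] give integral bounds, up to logarithmic factors, on the burn-in cost for ridge functions. We take from these papers the idea that a small correlation with a hidden direction raises the signal-to-noise ratio of later queries. Our hard instances are also ridge functions. These papers use a single noise level and assume structure that a general function in a reproducing kernel Hilbert space (RKHS) does not have.

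Uniform approximation in an RKHS from deterministic or passive samples is limited by the tail of the kernel spectrum [14, 15]. Kunsch [16] showed that randomization can overcome this limit when arbitrary linear functionals are available. Krieg [17] studies the gain from randomization in optimization over convex symmetric classes.

Our algorithm borrows the alternating tensor power method [18], greedy rank-one approximation [19], and the sign estimator of one-bit sensing [20]. Our lower bound uses the potential argument for online least squares [21], and an auxiliary Gaussian channel in the spirit of stochastic localization [22].

### 1.2 Contributions

We give an algorithm, TAPER, and a lower bound that matches its cost for every menu, with no logarithmic gap (Theorem 3.1). The algorithm assumes only a bound on the RKHS norm. It queries $O(d)$ distinct points, and the precisions that it requests do not depend on the prices. The lower bound rests on an inequality for adaptive Lipschitz measurements of a Gaussian vector (Lemma B.1), which treats exact and noisy measurements together.

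We then find the largest possible benefit of mixing noise levels (Corollary 3.2). We also show that this benefit disappears for algorithms that only move from noisy to precise evaluations (Theorem 3.2).

Our results concern a fixed kernel and accuracy with $d$ large. The constants depend heavily on the accuracy, and we make no claim of practical efficiency.

## 2 Problem Setup and Proposed Algorithm

**Setup:** We consider two types of domain $D\subset\mathbb R^d$ and kernel $k$.

- *Sphere.* $D$ is the unit sphere and $k(x,x')=\sum_{j\ge0}a_j\langle x,x'\rangle^j$, where $a_j\ge0$ and $\sum_j a_j=1$.
- *Ball.* $D$ is the unit ball and $k(x,x')=\int e^{-s|x-x'|^2/2}\,\nu(ds)$ for a probability measure $\nu$ on $[0,\infty)$. Here we put $a_j=\int e^{-s}s^j/j!\;\nu(ds)$.

Both types include the squared exponential, Matérn and rational quadratic kernels. Neither $(a_j)$ nor $\nu$ depends on $d$, so the length scale is proportional to the radius of the domain. We define
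$$\tau_j=\Big(\sum_{i>j}a_i\Big)^{1/2}.$$
The unknown function $f$ lies in the unit ball $\mathcal F$ of the RKHS of $k$. This is the non-Bayesian counterpart [3] of the Gaussian process model in [1].

A *menu* is a nonempty set $\mathcal S\subseteq[0,\infty)$ of noise levels, with prices $c(\sigma)$ satisfying $c_{\min}=\inf_{\mathcal S}c>0$. It may be infinite and may depend on $d$. At each step a randomized algorithm picks $x_t\in D$ and $\sigma_t\in\mathcal S$. It pays $c(\sigma_t)$ and observes $f(x_t)+\sigma_tZ_t$, where the $Z_t$ are independent standard normals.

We call inverse variance *precision*, and define
$$\bar c(\lambda)=\inf_{\sigma\in\mathcal S}\;c(\sigma)\max\{1,\lambda\sigma^2\}. \tag{1}$$
By averaging repeated evaluations, one can buy a value of precision at least $\lambda$ for at most $3\bar c(\lambda)$. The function $\bar c$ is non-decreasing, and $\bar c(a\lambda)\le a\,\bar c(\lambda)$ for $a\ge1$.

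**TAPER algorithm:** We describe the algorithm on the sphere. On the ball it is run on a bounded number of concentric spheres (Appendix A.4).

We identify tensors with multilinear forms. We write $\|\cdot\|$ for the Frobenius norm and $\|\cdot\|_{\rm op}$ for the maximum over unit vectors. Every $f\in\mathcal F$ has the form
$$f(x)=\sum_{j\ge0}\sqrt{a_j}\;T_j[x,\dots,x],\qquad T_j\text{ symmetric},\qquad\sum_j\|T_j\|^2\le1. \tag{2}$$
This formula extends $f$ to the unit ball. To estimate $f(v)$ at an interior point, we evaluate $f$ at
$$x_v=v+\sqrt{1-|v|^2}\;w, \tag{3}$$
where $w$ is a uniform unit vector in a hyperplane orthogonal to $v$.

For orthogonal subspaces $E_1,\dots,E_r$ and vectors $v_i\in E_i$ with $|v_i|\le1$, define
$$F(v_1,\dots,v_r)=2^{-r}\sum_{s\in\{\pm1\}^r}s_1\cdots s_r\;f\Big(r^{-1/2}\sum_i s_iv_i\Big). \tag{4}$$
When the $v_i$ are unit vectors, all $2^r$ points lie on the sphere. The leading term of $F$ is the multilinear form
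$$A=r!\,r^{-r/2}\sqrt{a_r}\;T_r\big|_{E_1\times\dots\times E_r}. \tag{5}$$
In such forms, each vector is always placed in the slot of the subspace that contains it.

Algorithm 1 approximates each $A$ by a bounded number of rank-one tensors, and then searches the span $V$ of their factors. Algorithm 2 finds the factors. It is a power iteration in which the batch size doubles at every step while the precision tapers off. The tolerance $\eta\in(0,1)$ and the integers $M,J$ do not depend on $d$.

> **Algorithm 1: TAPER.** Input: $K,\eta,M,J$. Start with $V=\{0\}$.
>
> 1. For $r=1,\dots,K$:
>    - Draw uniformly random orthogonal subspaces $E_1,\dots,E_r$ of dimension $n=\lfloor d/r\rfloor$. Add $(E_1\oplus\dots\oplus E_r)^\perp$ to $V$, and set $\hat A=0$.
>    - Repeat the following at most $1+16/\eta^2$ times. Run Algorithm 2 independently $J$ times, and estimate $(A-\hat A)[\hat u]$ to within $\eta/8$ for each output $\hat u=(\hat u_1,\dots,\hat u_r)$. If no estimate reaches $3\eta/8$, leave the loop. Otherwise take one $\hat u$ whose estimate does, add $\frac\eta4\hat u_1\otimes\dots\otimes\hat u_r$ to $\hat A$, and add its factors to $V$.
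> 2. For each $v$ in a fine net of the unit ball of $V$, buy a value $y_v$ of $f(x_v)$ at a large constant precision. Set $\hat f(x)=y_v$, where $v$ is the net point nearest to the projection of $x$ onto $V$.
> 3. For BO, return the $x_v$ with the largest $y_v$. For LSE with threshold $h$, return $\{x:\hat f(x)\ge h\}$.

> **Algorithm 2: One pass.** Indices of subspaces are taken modulo $r$.
>
> 1. For $t=1,\dots,r$, let $v_t$ be a uniform unit vector in $E_t$.
> 2. For $t=r+1,r+2,\dots$, as long as $m_t:=2^{t-r}M\le n/M$:
>    - A *draw* picks a uniform unit vector $g\in E_t$ and measures $(F-\hat A)(v_{t-r+1},\dots,v_{t-1},g)$, using values of precision at least $Mn^r/m_t^{r-1}$. If the result is $y$, the draw returns $\operatorname{sign}(y)\,g$.
>    - Let $v_t$ be the normalized sum of $m_t$ independent draws.
>    - In each of the last $r$ steps, also output the normalized sum of $Mn$ further draws.

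## 3 Theoretical Bounds

All proofs are in the supplementary material.

**Definition 3.1.** For BO, a point $\hat x$ is *$\epsilon$-accurate* if $f(\hat x)\ge\max_Df-\epsilon$. For LSE with threshold $h$, a set $H$ is *$\epsilon$-accurate* if
$$\{f>h+\epsilon\}\subseteq H\subseteq\{f\ge h-\epsilon\}.$$
The *minimax cost* $C_{\rm opt}$ is the infimum of the budgets within which some algorithm is $\epsilon$-accurate with probability at least $1-\delta$, for every $f\in\mathcal F$ and, in LSE, every given $h$.

### 3.1 General Result

For an integer $K\ge1$, let
$$\Gamma_K=\int_1^d\bar c\Big(\frac{d^K}{m^{K-1}}\Big)\,dm. \tag{6}$$

**Theorem 3.1.** *Fix the kernel, $K\ge1$, $\epsilon>0$ and $\delta\in(0,\frac12]$. There are constants $C$ and $d_0$ such that the following hold for all $d\ge d_0$ and every menu.*

*(a) If $\epsilon>\tau_K$, then for every $f\in\mathcal F$, TAPER with suitable parameters is $\epsilon$-accurate for both BO and LSE with probability at least $1-\delta$. Its cost is at most $C\,\Gamma_K$.*

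*(b) If $\epsilon<\tau_{K-1}$ for BO, or $\epsilon<\tau_{K-1}/2$ for LSE, then $C_{\rm opt}\ge\Gamma_K/C$.*

We say that $\epsilon$ has *degree* $K$ when both parts apply, so that $C_{\rm opt}=\Theta(\Gamma_K)$. For BO, every $\epsilon\in(0,\tau_0)$ other than the numbers $\tau_j$ has a degree. For example, with the squared exponential kernel of unit length scale, $\epsilon=0.2$ has degree 3 and $\epsilon=0.1$ has degree 4. For LSE, the bounds match when $\tau_K<\epsilon<\tau_{K-1}/2$. For other $\epsilon$ they match only after the accuracy is changed by a factor of two.

The formula can be read as follows. After $m$ informative measurements, a query can have correlation about $\sqrt{m/d}$ with a hidden unit vector $u$. Perturbing it in a fresh direction changes $\langle x,u\rangle^K$ by about $(m/d)^{(K-1)/2}d^{-1/2}$. The next informative measurement therefore needs precision $d^K/m^{K-1}$, and (6) adds up the prices. Part (a) shows that the whole RKHS ball is no harder than this example. Part (b) shows that no adaptive strategy has a shortcut.

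### 3.2 Results for Specific Settings

In this subsection $\epsilon$ has degree $K$. Implied constants do not depend on $d$ or on the menu.

**A single noise level:** The theorem gives the sample complexity at every noise level, including zero.

**Corollary 3.1.** *With one noise level $\sigma\ge0$ of unit price, $C_{\rm opt}$ has order*
$$d+\sigma^2d^2\quad(K=1),\qquad d+\sigma^2d^2\log d\quad(K=2),\qquad d+\sigma^2d^K\quad(K\ge3).$$
*For $K\ge3$, the best single level of any menu therefore has cost $\Theta\big(d\,\bar c(d^{K-1})\big)$.*

**Mixing noise levels:** Let $C_{\rm opt}^{(q)}$ be the infimum of the minimax cost over sub-menus with at most $q$ levels.

**Corollary 3.2.** *For $K\ge3$ and fixed $q\ge1$,*
$$\sup_{\text{menus}}\;\frac{C_{\rm opt}^{(q)}}{C_{\rm opt}}=\Theta\Big(d^{\frac{K-2}{q(K-1)}}\Big).$$
*A menu with $q+1$ levels attains this order.*

Thus no fixed number of levels is always enough. For large $K$, the best single level can lose a factor of almost $d$.

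**The order of the noise levels:** Call an algorithm *coarse-to-fine* if it always satisfies $\sigma_1\ge\sigma_2\ge\cdots$. It may choose its levels adaptively and use any number of them.

**Theorem 3.2.** *For $K\ge3$ and every menu, the minimax cost among coarse-to-fine algorithms is $\Theta\big(d\,\bar c(d^{K-1})\big)$, the cost of the best single level.*

The coarse-to-fine pattern observed in the two-dimensional experiment of [1] therefore gives no minimax advantage in high dimension. Precision is most valuable at the start, when the signal is weakest.

**Comparison with variance reduction:** The guarantee of [1] is built from $C^*(\xi,D')$, the least cost of bringing the Gaussian process posterior standard deviation down to $\xi$ throughout a set $D'$. For a flat function no point can be discarded, and that bound is then at least $C^*(\epsilon,D)$. The spectral argument of [14] bounds this quantity from below.

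**Proposition 3.1.** *For every menu, $C^*(\epsilon,D)=\Omega(c_{\min}d^K)$.*

The table evaluates these results for $K\ge4$.

| Menu | Optimal cost | Best single level, or coarse-to-fine | Variance reduction |
|---|---|---|---|
| $c(\sigma)=1/\sigma$, $0<\sigma\le1$ | $\Theta(d^{K/2})$ | $\Theta(d^{(K+1)/2})$ | $\Omega(d^K)$ |
| $c(\sigma)=\sigma^{-2/(K-1)}$, $0<\sigma\le1$ | $\Theta(d^{K/(K-1)}\log d)$ | $\Theta(d^2)$ | $\Omega(d^K)$ |
| $c(1)=1$, $c(0)=d^{K-1}$ | $\Theta(d^{K-1+1/(K-1)})$ | $\Theta(d^K)$ | $\Omega(d^K)$ |

## 4 Conclusion

For standard kernels in high dimension, the three questions of Section 1 have the following answers.

- **Optimal cost:** It is the integral (6), and one schedule of precisions attains it for all menus.
- **Value of mixing:** For $K\ge3$, the largest saving over the best single level has order $d^{(K-2)/(K-1)}$.
- **Order of the levels:** This saving requires precise evaluations followed by noisier ones.

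We have not determined how the constants depend on $\epsilon$, the exact accuracy thresholds for LSE, or the cost on other domains such as the cube.

# Supplementary Material

## A Proof of the Upper Bound (Theorem 3.1(a))

We work on the sphere until the end of A.4, and take $d$ large. We often use that contracting one slot of a tensor with a vector $v$ multiplies its Frobenius norm by at most $|v|$.

### A.1 Expansion over orthogonal subspaces

**Lemma A.1.** *Let $E_1,\dots,E_r$ be orthogonal subspaces, and let $\theta_i\ge0$ with $\sum\theta_i^2=1$. There are weights $\pi_\alpha\ge0$ and tensors $S_\alpha$, indexed by $\alpha\in\mathbb N_0^r$, with $\sum\pi_\alpha=1$ and $\sum\|S_\alpha\|^2\le1$, such that*
$$f\Big(\sum_i\theta_iv_i\Big)=\sum_\alpha\sqrt{\pi_\alpha}\;S_\alpha[v^\alpha]\qquad\text{for all }v_i\in E_i,\ |v_i|\le1 .$$
*Here $v^\alpha$ lists $\alpha_i$ copies of each $v_i$.*

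*Proof.* For $j=\sum\alpha_i$, put $\pi_\alpha=a_j\binom j\alpha\prod_i\theta_i^{2\alpha_i}$. Let $S_\alpha$ be $\binom j\alpha^{1/2}$ times the restriction of $T_j$ to $\prod_iE_i^{\alpha_i}$. The expansion and the identity $\sum\pi_\alpha=1$ follow from the multinomial theorem. The restrictions of $T_j$ to the products $E_{i_1}\times\dots\times E_{i_j}$ are orthogonal components of $T_j$. By symmetry, the $\binom j\alpha$ components of type $\alpha$ have equal norms. Hence $\sum_{|\alpha|=j}\|S_\alpha\|^2\le\|T_j\|^2$. ∎

**Lemma A.2.** *(i) For $|v|\le1$, the point (3) satisfies $\mathbb E\,(f(x_v)-f(v))^2\le1/(d-1)$.*

*(ii) The function (4) equals $A+R$, where $\|A\|\le1$ and*
$$R(v_1,\dots,v_r)^2\le\sum_{\alpha\ne(1,\dots,1),\ \text{all }\alpha_i\text{ odd}}S_\alpha[v^\alpha]^2. \tag{7}$$

*Proof.* (i) Apply Lemma A.1 with $E_2$ the hyperplane, $E_1$ its normal line, and $\theta_1=|v|$. The difference $f(x_v)-f(v)$ consists of the terms with $\alpha_2\ge1$. By Cauchy–Schwarz, its square is at most $\sum_{\alpha_2\ge1}\|S_\alpha[w,\cdot]\|^2$, where one slot is contracted with $w$. The summands have means $\|S_\alpha\|^2/(d-1)$.

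(ii) Take $\theta_i=r^{-1/2}$. Averaging over the signs keeps exactly the terms in which every $\alpha_i$ is odd. The term $\alpha=(1,\dots,1)$ is (5), and Cauchy–Schwarz bounds the rest. ∎

By (i), any interior value of $f$ can be estimated to any fixed accuracy and confidence at cost $O(\bar c(1))$. By (ii), $|\rho^{-r}F(\rho\hat u)-A[\hat u]|\le\rho^2$ for unit vectors $\hat u_i$ and $0<\rho\le1$. Taking $\rho^2=\eta/16$ gives each estimate in step 1 of Algorithm 1 at cost $O(\bar c(1))$.

### A.2 Analysis of one pass

Say that a random tensor $Y$ has *spread* $\beta$ if $\mathbb E[\langle W,Y\rangle^2\mid\text{past}]\le\beta\|W\|^2$ for every tensor $W$. Suppose $Y_1,\dots,Y_l$ are generated one after another, with deterministic spreads $\beta_i$. Contracting a fixed tensor $S$ with them in disjoint groups of slots gives
$$\mathbb E\,\|S[Y_1,\dots,Y_l,\cdot]\|^2\le\beta_1\cdots\beta_l\,\|S\|^2. \tag{8}$$
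This follows by integrating out $Y_l$, then $Y_{l-1}$, and so on.

**Lemma A.3.** *Let $B=A-\hat A$ satisfy $\|B\|\le1$ and $\|B\|_{\rm op}\ge\eta$. For every $M\ge M_0(r,\eta)$ there is $p_0(r,M)>0$ such that, for large $d$, the output of Algorithm 2 satisfies $B[\hat u]\ge\eta/2$ with probability at least $p_0$.*

*Proof.* In this proof, constants $C$ depend on $r$ and $\eta$ but not on $M$.

*Step 1: initialization.* Choose unit vectors $u_t\in E_t$ with $B[u_1,\dots,u_r]\ge\eta$. Consider the event that
$$\sqrt{M/n}\le\langle v_t,u_t\rangle\le2\sqrt{M/n}\qquad\text{for all }t\le r.$$
Its probability has a positive limit as $n\to\infty$. Condition on any values of these inner products in this range. It suffices to prove success with conditional probability at least $1/2$.

For $t\le r$, put $m_t=M$ and $z_t=\sqrt{n/M}\,v_t$. For $t>r$, let $z_t$ be $\sqrt n$ times the average of the $m_t$ draws. In both cases $v_t=z_t/|z_t|$. Define
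$$\mu_t=\mathbb E[z_t\mid\text{past}],\qquad\xi_t=z_t-\mu_t,\qquad\omega_t=\frac1{m_t}+\frac{m_t}n .$$
For $t\le r$, the vector $\mu_t$ is $u_t$ times a number in $[1,2]$. For $t>r$, Cauchy–Schwarz gives $|\mu_t|\le1$, and we define $u_t=\mu_t/|\mu_t|$. The batch sizes double between $M$ and $n/M$, so for each $\gamma\in(0,1]$,
$$\sum_t\omega_t^\gamma\le C_\gamma M^{-\gamma}. \tag{9}$$

Let $\mathcal N_t$ be the event $\frac12\le\sqrt{m_t/n}\,|z_t|\le2$. It holds trivially for $t\le r$. For $t>r$ we use the following fact [23]: an $n\times m$ standard Gaussian matrix has all singular values within $\sqrt m+s$ of $\sqrt n$, with probability at least $1-2e^{-s^2/2}$. Take $M\ge36$ and $s=\sqrt n/6$. The column norms lie between the extreme singular values, so normalizing the columns leaves all singular values in $[\frac12,2]$. Thus $\mathbb P(\mathcal N_t^c)\le2e^{-n/72}$, whatever signs the draws receive.

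*Step 2: spreads.* We claim the following spreads, where $g$ is a fresh uniform unit vector:
$$\xi_t:\ \frac2{m_t};\qquad v_t\mathbf 1_{\mathcal N_t}:\ \frac{Cm_t}n;\qquad v_t^{\otimes2}\mathbf 1_{\mathcal N_t}:\ \frac{C\omega_tm_t}n;\qquad g:\ \frac1n;\qquad g^{\otimes3}:\ \frac{15}{n^2}. \tag{10}$$
The claim for $g$ is immediate. For $g^{\otimes3}$, we may take $W$ symmetric. A standard Gaussian vector $G$ satisfies
$$\mathbb E\,W[G,G,G]^2=6\|W\|^2+9|\operatorname{tr}W|^2\le15n\|W\|^2,$$
and we divide by $\mathbb E|G|^6\ge n^3$.

For $t>r$, the draws $\pm g_l$ are independent given the past, which proves the claim for $\xi_t$. Let $\|W\|=1$. The variables $W[g_l]$ and $W[g_l,g_l]$ have $L^2$ norm at most $n^{-1/2}$, and $W[g_l,g_{l'}]$ has $L^2$ norm $1/n$ for $l\ne l'$. On $\mathcal N_t$ the sum of the draws has length at least $\sqrt{m_t}/2$. The triangle inequality in $L^2$ therefore gives
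$$\big\|W[v_t]\mathbf 1_{\mathcal N_t}\big\|_{L^2}\le2\sqrt{m_t/n},\qquad\big\|W[v_t,v_t]\mathbf 1_{\mathcal N_t}\big\|_{L^2}\le4\big(n^{-1/2}+m_t/n\big).$$
This proves the remaining two claims, since $\omega_tm_t/n=1/n+m_t^2/n^2$.

For $t\le r$, write $v_t=\theta u_t+\sqrt{1-\theta^2}\,w$, where $\theta\le2\sqrt{M/n}$ and $w$ is a uniform unit vector in $E_t\cap u_t^\perp$. Then $\xi_t$ has spread $n/(M(n-1))\le2/M$. The two $L^2$ norms are at most $\theta+(n-1)^{-1/2}$ and $\theta^2+3(n-1)^{-1/2}$. This completes the proof of (10).

*Step 3: a draw is nearly linear.* Fix $t>r$, and let $s$ range over $t-r+1,\dots,t-1$. Put
$$\mathcal N=\bigcap_s\mathcal N_s,\qquad N_t=\sqrt n\prod_s|z_s|,\qquad b_t=B[(\mu_s)_s,\cdot]\in E_t .$$
On $\mathcal N$ we have $N_t^2\le Cn^r/m_t^{r-1}$. The measurement in a draw satisfies
$$N_t\,y=\sqrt n\,\langle b_t,g\rangle+e_t(g)+\zeta_tZ, \tag{11}$$
where $Z$ is an independent standard normal, $\zeta_t^2\le C/M$ on $\mathcal N$, and
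$$e_t(g)=\sqrt n\,\big(B[(z_s)_s,g]-B[(\mu_s)_s,g]\big)+N_t\,R((v_s)_s,g).$$

We claim that $\mathbb E[e_t(g)^2\mathbf 1_{\mathcal N}]\le C\omega_t$. Expand the first part using $z_s=\mu_s+\xi_s$. Each resulting term contains at least one $\xi_s$. Remove the factors $\mu_s$ using $|\mu_s|\le2$, and apply (8) to the other factors. This bounds the second moment of the first part by $C/m_t$.

For the second part, every $\alpha$ in (7) has an entry of at least 3. If that entry belongs to $g$, keep three copies of $g$ and one copy of each $v_s$. Otherwise keep two copies of the corresponding $v_s$ and one copy of every other vector. Remove the remaining unit vectors by passing to the Frobenius norm. Then (8), (10) and $1/n\le\omega_t$ give
$$\mathbb E\big[S_\alpha[v^\alpha]^2\mathbf 1_{\mathcal N}\big]\le C\,\omega_t\,\frac{m_t^{r-1}}{n^r}\,\|S_\alpha\|^2 .$$
Summing over $\alpha$ proves the claim.

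By Markov's inequality and (9), the following event has probability at least $1-CM^{-1/2}-o(1)$: for every $t>r$, $\mathcal N_t$ holds and
$$\mathbb E[e_t(g)^2\mid\text{past}]\le\omega_t^{1/2}. \tag{12}$$

*Step 4: the value is almost monotone.* Work on this event, and let $\phi_t=B[u_{t-r+1},\dots,u_t]$, so that $\phi_r\ge\eta$. We show by induction on $t>r$ that
$$|\mu_t|\ge\tfrac14,\qquad\phi_t\ge\phi_{t-1}-C\omega_t^{1/12}. \tag{13}$$
For large $M$, the induction hypothesis and (9) give $\phi_{t-1}\ge3\eta/4$. The vector $b_t'=B[(u_s)_s,\cdot]$ satisfies $|b_t'|\ge\langle b_t',u_{t-r}\rangle=\phi_{t-1}$, and $b_t=b_t'\prod_s|\mu_s|$. Hence $|b_t|\ge4^{-r}\eta\ge\zeta_t$ for large $M$.

Let $\tilde\mu_t$ be the value that $\mu_t=\mathbb E[\sqrt n\,\operatorname{sign}(y)\,g\mid\text{past}]$ would take if $e_t$ were deleted from (11). Put $X=\sqrt n\,\langle g,b_t/|b_t|\rangle$. By symmetry, $\tilde\mu_t$ is $b_t/|b_t|$ times the number
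$$\mathbb E\big[X\operatorname{sign}(X+\zeta_tZ/|b_t|)\big]\ \ge\ \mathbb E[X\operatorname{sign}(X+Z)].$$
The right side tends to $\pi^{-1/2}$, so it exceeds $1/2$ for large $n$.

The density of $X$ is bounded by an absolute constant. By (12), deleting $e_t$ changes the sign of (11) with probability at most $Ca+\omega_t^{1/2}/a^2$, for any $a>0$. Taking $a=\omega_t^{1/6}$ and applying Cauchy–Schwarz in each direction gives $|\mu_t-\tilde\mu_t|\le C\omega_t^{1/12}$. Thus $|\mu_t|\ge1/4$, and $u_t$ is within $C\omega_t^{1/12}$ of $b_t'/|b_t'|$. Since $\phi_t=\langle b_t',u_t\rangle$ and $|b_t'|\le1$, this proves (13).

*Step 5: output.* In each of the last $r$ steps, $\sqrt n$ times the average of the $Mn$ further draws estimates $\mu_t$ with mean squared error at most $1/M$. With probability at least $1-rM^{-1/2}$, all $r$ errors are at most $M^{-1/4}$. Each output vector is then within $8M^{-1/4}$ of its $u_t$. So $B[\hat u]\ge3\eta/4-8rM^{-1/4}$, and a large $M$ completes the proof. ∎

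### A.3 The subspace

**Lemma A.4.** *Let $P$ be the orthogonal projection onto $V$. For suitable $M,J$ and large $d$, with probability at least $1-\delta/2$,*
$$|f(x)-f(Px)|\le\tau_K+C_K\eta\qquad\text{for all }|x|=1,$$
*where $C_K$ depends only on $K$.*

*Proof.* Fix $r\le K$, and write $B=A-\hat A$. When the estimates are accurate, an accepted $\hat u$ has $B[\hat u]\ge\eta/4$, so the update lowers $\|B\|^2$ by at least $\eta^2/16$. Hence $\|B\|\le1$ throughout, and the loop ends with a round in which nothing is accepted. By Lemma A.3, a round with $\|B\|_{\rm op}\ge\eta$ produces an output of value at least $\eta/2$, except with probability $(1-p_0)^J$. The estimate for such an output reaches $3\eta/8$. With $J$ and the confidence of the estimates chosen large enough, the final $\hat A$ therefore satisfies
$$\|A-\hat A\|_{\rm op}<\eta \tag{14}$$
except with probability $\delta/(4K)$.

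We now pass from $A$ to the full tensor $T=\sqrt{a_r}\,T_r$. Let $U\subseteq\mathbb R^d$ be spanned by the singular vectors of the map $y\mapsto T[y,\cdot]$ whose singular values exceed $\eta$. Then $\dim U\le\eta^{-2}$. By symmetry, for every slot $l$,
$$|T[y_1,\dots,y_r]|\le\big(|P_Uy_l|+\eta|y_l|\big)\prod_{i\ne l}|y_i|. \tag{15}$$
Let $P_i$ project onto $E_i$. The subspace $U$ does not depend on the $E_i$. In an orthonormal basis of $U$, the matrix $P_UP_iP_U$ has mean $(n/d)I$ and entries of variance $O(1/d)$. So with probability $1-o(1)$, uniformly in $f$, we have $\|rP_UP_iP_U-P_U\|_{\rm op}\le\eta$ for all $i$. For $|y|\le1$, the vector $y^{(i)}=rP_iP_Uy\in E_i$ then satisfies $|y^{(i)}|\le r$ and $|P_U(y^{(i)}-y)|\le\eta$.

Let $y_1,\dots,y_r$ lie in the unit ball, with $y_1\perp V$. Then $y_1=\sum_iP_iy_1$, and each $P_iy_1$ is orthogonal to the factors of $\hat A$ that lie in $E_i$. In $T[P_iy_1,y_2,\dots,y_r]$, replace $y_2,\dots,y_r$ one at a time by their versions in the other $r-1$ subspaces. By (15), this changes the value by $O_r(\eta)$. The new value is $r^{r/2}/r!$ times a value of $A$ at a tuple on which $\hat A$ vanishes, so it is $O_r(\eta)$ by (14). Hence $T[y_1,\dots,y_r]=O_r(\eta)$.

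Since $x-Px\perp V$, telescoping shows that the term of degree $r$ in (2) changes by $O_r(\eta)$ between $x$ and $Px$. For the remaining terms, $(Px)^{\otimes j}$ is an orthogonal projection of $x^{\otimes j}$, so $\|x^{\otimes j}-(Px)^{\otimes j}\|\le1$. Together they change by at most $\sum_{j>K}\sqrt{a_j}\,\|T_j\|\le\tau_K$. ∎

### A.4 Completion of the proof

**Accuracy:** The dimension of $V$ is bounded independently of $d$. By (2),
$$|f(v)-f(v')|^2\le\sum_ja_j\min\{4,\,j^2|v-v'|^2\},$$
which tends to zero with $|v-v'|$, uniformly in $d$. So a net of bounded size ensures that $f$ changes by at most $\eta$ between a point of the unit ball of $V$ and its nearest net point.

By Lemma A.2(i), with probability at least $1-\delta/2$, each $y_v$ is within $\eta$ of both $f(x_v)$ and $f(v)$. Lemma A.4 then gives $\sup|\hat f-f|\le\tau_K+(C_K+2)\eta$. The point $\hat x$ returned for BO satisfies
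$$f(\hat x)\ge\max\hat f-\eta\ge\max f-\tau_K-(C_K+3)\eta .$$
Any $\eta\le(\epsilon-\tau_K)/(C_K+3)$ makes both outputs $\epsilon$-accurate.

**Cost:** There is a bounded number of passes. Since $r\le K$ and $m_t\le n\le d$, the precision requested in step $t$ is at most $Md^K/m_t^{K-1}$. The integrand of (6) is non-increasing, so the main draws of a pass cost at most a constant times
$$\sum_tm_t\,\bar c\big(d^K/m_t^{K-1}\big)\le2\sum_t\int_{m_t/2}^{m_t}\bar c\big(d^K/m^{K-1}\big)\,dm\le2\Gamma_K .$$
In the last $r$ steps we have $m_t>n/(2^rM)$, so the further draws use $O(d)$ values of precision $O(d)$. All other evaluations cost $O(\bar c(1))$. Both amounts are $O(\Gamma_K)$, because $\Gamma_K\ge(d-1)\,\bar c(d)$.

**The ball:** For $0<\varrho\le1$, the function $x\mapsto f(\varrho x)$ on the unit sphere lies in the RKHS unit ball of the dot-product kernel with coefficients $\int e^{-s\varrho^2}(s\varrho^2)^j/j!\;\nu(ds)$. Poisson tails increase with the mean, so these coefficients sum to at most $\tau_K^2$ over $j>K$. Also, $|f(x)-f(x')|^2\le2-2k(x,x')$ gives a modulus of continuity independent of $d$.

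Run the algorithm on a bounded number of closely spaced radii, dividing $\delta$ among them. Define $\hat f$ from the nearest sphere, and for BO return the point with the largest $y_v$ overall. This adds an arbitrarily small constant to the error. ∎

## B Proof of the Lower Bound (Theorem 3.1(b))

### B.1 Adaptive Lipschitz measurements

Let $u\sim N(0,I_d)$. Consider a randomized procedure that makes a bounded number of adaptive *probes*. Each probe specifies a vector $x_t$ with $|x_t|\le1$, and is of one of two kinds.

- An *exact* probe returns $\langle x_t,u\rangle$. It has weight $w_t=1$.
- A *noisy* probe also specifies a weight $w_t\in(0,1]$ and a function $g_t$ with Lipschitz constant at most $\sqrt{w_t/288}$. It returns $g_t(\langle x_t,u\rangle)+Z_t$, where $Z_t$ is an independent standard normal.

**Lemma B.1.** *Suppose $\sum_tw_t\le m$ on every transcript, where $m\ge1$. Then every output $v$ with $|v|\le1$ satisfies*
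$$\mathbb E\exp\big(\langle v,u\rangle^2/16\big)\le e^m .$$

*Proof.* Attach to each noisy probe an auxiliary observation $y_t'=\sqrt{w_t}\,\langle x_t,u\rangle+Z_t'$, with an independent standard normal $Z_t'$. The procedure ignores these observations. Define a predictor by $p_0=0$ and
$$p_t=p_{t-1}+\tfrac12\big(\sqrt{w_t}\,y_t'-w_t\langle x_t,p_{t-1}\rangle\big)x_t ,$$
with $p_t=p_{t-1}$ at exact probes. The transcript includes the auxiliary observations and the internal randomness.

Let $\mathbb P$ be the joint law of $u$ and the transcript. Let $\mathbb Q$ be the law when noisy probes instead return $g_t(\langle x_t,p_{t-1}\rangle)+Z_t$.

*Step 1: correlation under $\mathbb Q$.* Under $\mathbb Q$, the vector $u$ enters only through exact or Gaussian linear observations. Its final posterior is therefore $N(\bar u,\Sigma)$ with $0\preceq\Sigma\preceq I$. By the rank-one update formula, each probe lowers the trace of the covariance by at most $w_t$. So $\operatorname{tr}(I-\Sigma)\le m$, and
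$$\det(I-\Sigma/2)=2^{-d}\det\big(I+(I-\Sigma)\big)\le2^{-d}e^m.$$
Computing $\mathbb E\,e^{|u|^2/4}$ by conditioning on the transcript gives
$$2^{d/2}=\mathbb E_{\mathbb Q}\Big[\det(I-\Sigma/2)^{-1/2}\exp\big(\tfrac14\bar u^\top(I-\Sigma/2)^{-1}\bar u\big)\Big]\ge2^{d/2}e^{-m/2}\;\mathbb E_{\mathbb Q}\,e^{|\bar u|^2/4}.$$
Let $v$ be any function of the transcript with $|v|\le1$. Then $\langle v,u\rangle^2\le2|\bar u|^2+2\langle v,u-\bar u\rangle^2$, and $\langle v,u-\bar u\rangle$ is conditionally a centered normal of variance at most one. Hence
$$\mathbb E_{\mathbb Q}\exp\big(\langle v,u\rangle^2/8\big)\le\sqrt2\,e^{m/2}\le e^m. \tag{16}$$

*Step 2: prediction errors under $\mathbb Q$.* From now on sums run over noisy probes, and the filtration contains $u$ from time zero. Put $\xi_t=\langle x_t,u-p_{t-1}\rangle$, and
$$S=\sum w_t\xi_t^2,\qquad Y=\sum\sqrt{w_t}\,\xi_tZ_t',\qquad W=\sum w_tZ_t'^2 .$$
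The predictor moves by $\frac12(w_t\xi_t+\sqrt{w_t}Z_t')\,x_t$. Since $|x_t|\le1$ and $w_t\le1$,
$$|u-p_{t-1}|^2-|u-p_t|^2\ge\tfrac12w_t\xi_t^2+\sqrt{w_t}\,\xi_tZ_t'-\tfrac12w_tZ_t'^2 .$$
Let $p$ be the final predictor and $X=\langle u,p/|p|\rangle$, with $X=0$ if $p=0$. Summing over $t$ gives
$$S/2+Y-W/2\le2\langle u,p\rangle-|p|^2\le X^2,$$
which rearranges to
$$\frac S{48}\le\frac23\cdot\frac{X^2}8+\frac16\Big(-\frac Y2-\frac S8\Big)+\frac16\cdot\frac W4 .$$
We have $\mathbb E_{\mathbb Q}e^{X^2/8}\le e^m$ by (16). The variable $e^{-Y/2-S/8}$ is the final value of a martingale of mean one. Since $\mathbb E\,e^{wZ^2/4}\le e^{w/2}$ for $w\le1$, we also have $\mathbb E_{\mathbb Q}e^{W/4}\le e^{m/2}$. By convexity of the exponential,
$$\mathbb E_{\mathbb Q}\,e^{S/48}\le e^m. \tag{17}$$

*Step 3: change of measure.* Let $\Delta_t=g_t(\langle x_t,u\rangle)-g_t(\langle x_t,p_{t-1}\rangle)$. The Lipschitz condition gives $6\sum\Delta_t^2\le S/48$. In terms of the noise variables under $\mathbb Q$, the likelihood ratio is
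$$\ell=\frac{d\mathbb P}{d\mathbb Q}=\exp\sum\big(\Delta_tZ_t-\Delta_t^2/2\big).$$
By Cauchy–Schwarz and (17),
$$\mathbb E_{\mathbb Q}\ell^2\le\Big(\mathbb E_{\mathbb Q}\,e^{\sum(4\Delta_tZ_t-8\Delta_t^2)}\Big)^{1/2}\Big(\mathbb E_{\mathbb Q}\,e^{6\sum\Delta_t^2}\Big)^{1/2}\le e^{m/2}.$$
A second application of Cauchy–Schwarz, with (16), gives $\mathbb E_{\mathbb P}\exp(\langle v,u\rangle^2/16)\le e^{m/4}e^{m/2}\le e^m$. ∎

### B.2 The hard instances

In both settings $k=\sum_jk_j$ is a sum of positive semidefinite kernels such that $k_j(x,e)=a_j(x)\langle x,e\rangle^j$ for unit vectors $e$. On the sphere, $a_j(x)=a_j$. On the ball, expanding $e^{s\langle x,x'\rangle}$ gives $a_j(x)=\int e^{-s(1+|x|^2)/2}s^j/j!\;\nu(ds)$. In both cases $0\le a_j(x)\le2^j$, and $a_j(x)=a_j$ when $|x|=1$.

Choose $N\ge K$ and $\beta<1$ so that $\tau=(\sum_{j=K}^Na_j)^{1/2}$ satisfies $\beta\tau>\epsilon$ for BO, or $\beta\tau>2\epsilon$ for LSE. For $u\sim N(0,I_d)$, let
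$$f_u(x)=\varphi_x(\langle x,u\rangle),\qquad\varphi_x(s)=\frac\beta\tau\sum_{j=K}^Na_j(x)\,d^{-j/2}s^j .$$
With $C_1=\tau^{-1}\sum_{j\le N}j2^j\ge1$, we have
$$|\varphi_x'(s)|\le C_1d^{-K/2}|s|^{K-1}\ \text{ for }|s|\le\sqrt d,\qquad|\varphi_x(s)|\le C_1d^{-K/2}\max\{1,|s|\}^N\ \text{ for all }s. \tag{18}$$

Put $e=u/|u|$. Then $f_u=\frac\beta\tau\sum_{j=K}^N(|u|/\sqrt d)^jk_j(\cdot,e)$, so its squared RKHS norm is at most $\frac{\beta^2}{\tau^2}\sum_{j=K}^N(|u|^2/d)^ja_j$. Since $|u|^2/d\to1$ in probability, $f_u\in\mathcal F$ with probability $1-o(1)$, and $f_u(e)\to\beta\tau$ in probability.

For BO, an $\epsilon$-accurate point has $f_u(\hat x)\ge f_u(e)-\epsilon$. For LSE, take $h=\beta\tau/2$. With probability $1-o(1)$, any $\epsilon$-accurate set contains a neighborhood of $e$ in $D$. All of its points satisfy $f_u\ge h-\epsilon>0$, and we let $\hat x$ be its first point in a fixed countable dense subset of $D$.

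In either case, $f_u(\hat x)$ is bounded below by a positive constant. On the other hand, (18) gives $|f_u(x)|\le C_1\rho$ whenever $|\langle x,u\rangle|\le\rho\sqrt d$ and $\rho\le1$. So there is a constant $\rho\in(0,1)$ such that every algorithm meeting Definition 3.1 yields a point with
$$\mathbb P\big(\langle\hat x,u\rangle^2>\rho^2d\big)\ge\tfrac12-o(1). \tag{19}$$

### B.3 From cost to weight

Let $L\ge128$ be a constant to be chosen, and put
$$\Lambda(s)=\frac{d^K}{288\,C_1^2\,(Ls)^{K-1}},\qquad\bar m=\frac{\rho^2d}L .$$
Consider an algorithm whose budget is less than $\int_1^{\bar m}\bar c(\Lambda(s))\,ds$. We may assume that it respects its budget on every transcript. We will show that (19) fails. This proves the theorem, because the properties of $\bar c$ and the monotonicity of the integrand give
$$\int_1^{\bar m}\bar c(\Lambda(s))\,ds\ge\frac1{288\,C_1^2L^{K-1}}\cdot\frac{\bar m-1}{d-1}\cdot\Gamma_K=\Omega(\Gamma_K).$$

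**Weights:** We assign stages and weights to the queries recursively. Let $W_t$ be one plus the total weight of the queries before $t$. The *stage* of query $t$ is the $m\in\{1,2,4,\dots\}$ with $m\le W_t<2m$. Its weight is
$$w_t=\min\Big\{1,\frac1{\Lambda(m)\sigma_t^2}\Big\}.$$
By (1), and because $\Lambda$ is non-increasing,
$$c(\sigma_t)\ge w_t\,\bar c(\Lambda(m))\ge\int_{W_t}^{W_{t+1}}\bar c(\Lambda(s))\,ds .$$
The budget therefore forces $W_t<\bar m$ throughout. In particular, the total weight and all stages are below $\bar m$. Also, the queries of stages up to $m$ have total weight at most $2m$.

**A clipped experiment:** Answer the queries of weight one correctly. Each such answer can be simulated from an exact probe. Answer a query of stage $m$ and weight $w_t<1$ by $\varphi_{x_t}(\tilde s_t)+\sigma_tZ_t$, where $\tilde s_t$ is $s_t=\langle x_t,u\rangle$ clipped to $[-\sqrt{Lm},\sqrt{Lm}]$.

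Since $Lm\le d$, (18) shows that $\varphi_{x_t}(\tilde s_t)/\sigma_t$ is a Lipschitz function of $s_t$, with constant at most
$$\frac{C_1}{\sigma_t}\sqrt{\frac{(Lm)^{K-1}}{d^K}}=\sqrt{\frac{w_t}{288}}.$$
These answers are therefore noisy probes. By Lemma B.1, in the clipped experiment,
$$\mathbb P\big(\langle\hat x,u\rangle^2>\rho^2d\big)\le\exp\big(\bar m-\rho^2d/16\big)=o(1). \tag{20}$$

**Removing the clipping:** The Kullback–Leibler divergence of the clipped joint law from the true one is
$$\frac12\,\mathbb E\sum_{t:\,w_t<1}\sigma_t^{-2}\big(\varphi_{x_t}(s_t)-\varphi_{x_t}(\tilde s_t)\big)^2,$$
with the expectation taken in the clipped experiment. For these queries, $\sigma_t^{-2}=w_t\Lambda(m)\le w_td^K$. By (18), stage $m$ contributes at most
$$2C_1^2\;\mathbb E\sum_{t\text{ in stage }m}w_t\,s_t^{2N}\,\mathbf 1\{s_t^2>Lm\}\le C_2\,e^{-Lm/32}\;\mathbb E\sum_{t\text{ in stage }m}w_t\,e^{s_t^2/16},$$
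where $C_2$ does not depend on $L$.

Now stop the experiment at the end of stage $m$. Output each $x_t$ of that stage with probability $w_t/(2m)$, and output $0$ otherwise. Lemma B.1 for this procedure bounds the last expectation by $2m\,e^{2m}$. The divergence is thus at most
$$\sum_{m=1,2,4,\dots}2C_2\,m\,e^{(2-L/32)m},$$
which is below $1/50$ for a large constant $L$. By Pinsker's inequality, the two experiments are within $1/10$ in total variation. Together with (20), this contradicts (19) for large $d$. ∎

## C Proofs for One or Several Noise Levels (Corollaries 3.1 and 3.2)

**Corollary 3.1:** For one level of unit price, $\Gamma_K$ is within a factor of two of $\int_1^d(1+\sigma^2d^Km^{1-K})\,dm$. This gives the three orders. For $K\ge3$ and price $c(\sigma)$, the cost has order $d\,c(\sigma)\max\{1,\sigma^2d^{K-1}\}$. Its infimum over the menu is $d\,\bar c(d^{K-1})$. ∎

**Corollary 3.2:** The constants in Theorem 3.1 do not depend on the menu, so it suffices to compare values of $\Gamma_K$. For each level put
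$$\psi_\sigma(m)=c(\sigma)\max\{m,\ \sigma^2d^Km^{2-K}\},$$
and let $\psi=\inf_\sigma\psi_\sigma$. Then $\psi(m)=m\,\bar c(d^K/m^{K-1})$ and $\Gamma_K=\int_1^d\psi(m)\,dm/m$. For every menu,
$$\psi(m)\le2^K\,\Gamma_K\qquad(1\le m\le d). \tag{21}$$
To see this, restrict the integral to $[m/2,m]$ if $m\ge2$, and to $[1,2]$ otherwise.

Let $G=d^{\frac{K-2}{q(K-1)}}$ and $m_i=d^{i/q}/G$ for $i=1,\dots,q$. The intervals
$$I_i=[m_iG^{-1/(K-2)},\,m_iG]=[d^{(i-1)/q},\,d^{i/q}]$$
cover $[1,d]$.

For the upper bound, choose for each $i$ a level with $\psi_\sigma(m_i)\le2\psi(m_i)$. We have
$$\psi_\sigma(m)\le\psi_\sigma(m_i)\max\{m/m_i,\ (m_i/m)^{K-2}\},$$
so $\int_{I_i}\psi_\sigma\,dm/m\le4G\,\psi(m_i)$. By (21), the integral (6) for these $q$ levels is $O(G\,\Gamma_K)$.

For the lower bound, put $m_0=1$ and $m_{q+1}=d$. For $i=0,\dots,q$, offer a level with price $1/m_{i+1}$ and variance $m_i^{K-2}m_{i+1}/d^K$. Its function is
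$$\psi_i(m)=\max\{m/m_{i+1},\ (m_i/m)^{K-2}\}.$$
Using level $i$ on $[m_i,m_{i+1}]$ shows that $\Gamma_K\le2(q+1)$. Any sub-menu of $q$ levels omits some level $i$. At $m=d^{i/q}$, every level $j<i$ has $\psi_j(m)\ge m/m_i=G$, and every level $j>i$ has $\psi_j(m)\ge(m_{i+1}/m)^{K-2}=G$. By (21), the integral (6) for the sub-menu is at least $2^{-K}G$. ∎

## D Proof for Coarse-to-Fine Algorithms (Theorem 3.2)

An algorithm that uses one level is coarse-to-fine, so Corollary 3.1 gives the upper bound.

For the lower bound, put $\lambda=d^{K-1}$. Consider a coarse-to-fine algorithm with budget $\alpha d\,\bar c(\lambda)$, for a small constant $\alpha$, on the instances of Appendix B.2. Call a query *coarse* if $\lambda\sigma_t^2>1$, and *fine* otherwise. By (1), there are at most $\alpha d$ fine queries, and the coarse queries satisfy $\sum\sigma_t^{-2}\le\alpha d^K$.

Modify the experiment by answering coarse queries with pure noise. They all precede the fine queries, so their locations and levels are then independent of $u$. By (18), $\mathbb E f_u(x)^2=O(d^{-K})$ uniformly in $x$. The divergence of the modified experiment from the true one is therefore $O(\alpha)$.

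The modified experiment can be simulated with at most $\alpha d$ exact probes. By Lemma B.1 and Pinsker's inequality, in the true experiment
$$\mathbb P\big(\langle\hat x,u\rangle^2>\rho^2d\big)\le\exp\big(\alpha d-\rho^2d/16\big)+O(\sqrt\alpha).$$
For small $\alpha$ and large $d$, this contradicts (19). ∎

## E Proof for Variance Reduction (Proposition 3.1)

After $T$ evaluations at any noise levels, the posterior variance at $x$ is at least the squared RKHS distance from $k(\cdot,x)$ to the span of the $T$ functions $k(\cdot,x_t)$. Average over $x$ uniform in $\{\pm d^{-1/2}\}^d\subset D$. By Ky Fan's maximum principle, the average is at least the sum of all but the $T$ largest eigenvalues of the kernel operator for this distribution.

The eigenfunctions are the Walsh functions. The $\binom dj$ functions of degree $j$ share one eigenvalue. Their eigenvalues sum to at most one, and to at least
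$$a_j\,\frac{d(d-1)\cdots(d-j+1)}{d^j}=a_j-o(1).$$
Choose $N$ with $\sum_{j=K}^Na_j>\epsilon^2$. For large $d$, each eigenvalue of degree between $K$ and $N$ is at most $1/\binom dK$. The average posterior variance is therefore at least
$$\sum_{j=K}^Na_j-o(1)-T\Big/\binom dK .$$
This is at most $\epsilon^2$ only if $T=\Omega(d^K)$, and each evaluation costs at least $c_{\min}$. ∎
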